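\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\yref}{y_{\mathrm{ref}}}
\newcommand{\Arc}{A_{\mathrm{rc}}}
\newcommand{\Ad}{A_{\mathrm{d}}}
\newcommand{\pmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title[A Short Proof of Robust Regulation]{A Short Proof of Robust Regulation of Boundary Control Systems with Pollution-Free Galerkin Schemes}
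\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Phan and Paunonen on robust output regulation, with a prescribed stability margin, by finite-dimensional controllers for boundary control systems defined by coercive forms. The proof compares a closed-loop eigenvector with the Galerkin model and does not need the Riccati gains to converge. We assume stabilizability and detectability at the prescribed rates, no transmission zeros at the reference frequencies, and no spectral pollution in the relevant half-plane. The earlier proof also relies on these conditions, although the original statement does not list them. The last one is automatic for the parabolic and Kelvin--Voigt models of Phan and Paunonen, and an example shows that the abstract theorem is false without it.
\end{abstract}

\maketitle

\section{Introduction}

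This paper concerns the boundary control system
\begin{equation}\label{eq-bcs}
\dot w(t)=\cA w(t),\qquad \cB w(t)=u(t),\qquad y(t)=C_0w(t)
\end{equation}
with state in a Hilbert space $X_0$, input in $U=\C^m$, output in $Y=\C^p$, and bounded $C_0$. A controller driven by the error $e=y-\yref$ should stabilize the system and make $e$ decay for every signal
\begin{equation}\label{eq-ref}
\yref(t)=a_0(t)+\sum_{k=1}^q\bigl(a_k(t)\cos\omega_kt+b_k(t)\sin\omega_kt\bigr).
\end{equation}
Here $0=\omega_0<\dots<\omega_q$ are given, and $a_k,b_k$ are arbitrary $Y$-valued polynomials of degree less than a given $n_k$.

Phan and Paunonen \cite[Theorem 3.1]{PhaPau} obtain such a controller from a Galerkin approximation, two matrix Riccati equations and balanced truncation. They reduce their theorem to the main result of \cite{PauPha}. There an infinite-dimensional controller is constructed first, and the finite-dimensional designs are shown to approach it in the graph topology, by means of the approximation theory of Banks and Ito \cite{BanIto} and Morris \cite{Mor}. A theorem relating input-output stability to exponential stability, and the internal model principle, complete that proof. The recent stabilization results of Natarajan and Paunonen \cite{NatPau} also rest on general approximation theorems.

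Our proof has no operator Riccati equation, limiting controller or graph topology. Its observation is that the gains only have to stay \emph{bounded}. A Hautus inequality that is uniform in the Galerkin order bounds the gains and the resolvents of the two stabilized matrices. An unstable closed-loop eigenvector would then give an approximate eigenvector of one of these matrices, which the bounds forbid. We quote only textbook facts: basic properties of analytic semigroups \cite{EngNag}, C\'ea's lemma, the Fredholm alternative, Plancherel's theorem, and finite-dimensional linear control theory \cite{TSH}.

We obtain both conclusions of \cite[Theorem 3.1]{PhaPau}, including the endpoint of the range of stability margins. Its hypotheses have to be completed, because \emph{the theorem is false as printed}, as Section~\ref{sec-counter} shows. Our Assumptions H1 and H2 are hypotheses of the result in \cite{PauPha} to which \cite{PhaPau} appeals. Our Assumption A2 excludes spectral pollution. It follows from a resolvent property used in \cite{PauPha}, and it holds for both classes of PDEs in \cite{PhaPau}. Remark~\ref{rem-hyp} gives the exact comparison.

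Several ingredients are classical. Bounding Riccati solutions by the cost of one fixed feedback, and preserving stability under approximation by a compactness argument, go back to Banks and Kunisch \cite{BanKun}. See \cite{LasTri,BadRay} for later uniform estimates and \cite[Remark 4.2]{NatPau} for the role of compactness. Assumption A2 is a form of regular convergence \cite{Cha}, and it excludes the singular Weyl sequences of \cite{BBL}. The Sylvester transformation in Step~1 of our proof is that of H\"am\"al\"ainen and Pohjolainen \cite{HamPoh}, and Step~3 is an explicit version of the internal model argument of Francis and Wonham \cite{FraWon}.

Section~\ref{sec-setting} fixes the setting. Section~\ref{sec-main} contains the theorem, its proof and a supplement on the reduced order. Section~\ref{sec-pde} verifies A2 for PDE models and gives the counterexample.

\subsection*{Notation}
All spaces are complex. We write $\cN(T)$ for the kernel of $T$, $R(\lambda,T)=(\lambda-T)^{-1}$, and
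\[
\C_\alpha=\{\lambda\in\C\mid\re\lambda\ge-\alpha\}.
\]
An operator is \emph{stable} if it generates an exponentially stable semigroup, and stabilizability and detectability are meant in this sense. The letter $M$ denotes varying constants independent of the Galerkin order $N$. The orthogonal projection onto the $N$th approximating subspace is $P^N$. Results in \cite{PhaPau,PauPha} are numbered as in the arXiv versions.

\section{Boundary control systems and their approximation}\label{sec-setting}

\subsection{The extended system}
As in \cite{PhaPau}, let $\cA=\Ad+\Arc$, and let $E\colon U\to D(\cA)$ be linear with $\Ad E=\eta E$ and $\cB E=I$ for some $\eta\ge0$. Let $A_0$ be the restriction of $\cA$ to $\cN(\cB)$. In the variables $x=(w-Eu,u)\in X=X_0\times U$ and $\kappa=\dot u-\eta u$, system \eqref{eq-bcs} reads $\dot x=Ax+B\kappa$, $y=Cx$, where
\[
A=\pmat{A_0&\Arc E\\0&\eta I},\qquad B=\pmat{-E\\I},\qquad C=\pmat{C_0&C_0E}.
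\]

\subsubsection*{Assumptions on the form}
The operator $-A_0$ is associated with a sesquilinear form $\sigma_0$ on a Hilbert space $V_0$ that is densely and continuously embedded in $X_0$. There are $c_1,c_2,\lambda_0>0$ such that the following hold for $v,w\in V_0$.
\begin{itemize}
\item Assumption S1: $|\sigma_0(v,w)|\le c_1\|v\|_{V_0}\|w\|_{V_0}$.
\item Assumption S2: $\re\sigma_0(v,v)+\lambda_0\|v\|^2\ge c_2\|v\|_{V_0}^2$.
\end{itemize}
Hence $A_0$, $A$ and their bounded perturbations generate analytic semigroups. We recall two properties of such a generator $T$ \cite[Chapters II and IV]{EngNag}. First, $\|R(\lambda,T)\|\to0$ as $|\lambda|\to\infty$ in $\C_\alpha$. Second, $T+\alpha$ is stable if and only if $\sigma(T)\cap\C_\alpha=\emptyset$.

\subsubsection*{Assumptions on the system}
Fix design parameters $\alpha_1,\alpha_2\ge0$, and put $\alpha_-=\min\{\alpha_1,\alpha_2\}$ and $\alpha_+=\max\{\alpha_1,\alpha_2\}$.
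\begin{itemize}
\item Assumption H1: $(A+\alpha_2,B)$ is stabilizable and $(C,A+\alpha_1)$ is detectable.
\item Assumption H2: For $\mu=\pm i\omega_k$, $0\le k\le q$, and every $y\in Y$ there are $x\in D(A)$ and $\kappa\in U$ with $(\mu-A)x=B\kappa$ and $Cx=y$.
\end{itemize}

\subsection{The Robust Output Regulation Problem}
A controller $\dot z=\cG_1z+\cG_2e$, $\kappa=\cK z$ on a finite-dimensional space $Z$ gives the closed loop $\dot x_e=A_ex_e+B_e\yref$, $e=C_ex_e-\yref$ on $X\times Z$, with
\[
A_e=\pmat{A&B\cK\\ \cG_2C&\cG_1},\qquad B_e=\pmat{0\\-\cG_2},\qquad C_e=\pmat{C&0}.
\]
The controller solves the \emph{Robust Output Regulation Problem} if:
\begin{enumerate}
\item[(a)] $A_e$ is stable.
\item[(b)] There are $M_e,\omega_e>0$ with $\|e(t)\|\le M_e\mathrm e^{-\omega_et}(\|x_e(0)\|+\|\Lambda\|)$ for all initial states and all signals \eqref{eq-ref}, where $\Lambda$ lists the coefficients of the $a_k,b_k$.
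\item[(c)] Property (b), with other constants, survives every perturbation of $(A,B,C)$ that leaves the closed loop stable.
\end{enumerate}

\subsection{Galerkin approximation}
Let $V_0^N\subset V_0$ be finite-dimensional, and define $A_0^N\in\cL(V_0^N)$ by $\langle-A_0^Nv,w\rangle=\sigma_0(v,w)$ for $v,w\in V_0^N$.
\begin{itemize}
\item Assumption A1: $\inf_{w\in V_0^N}\|v-w\|_{V_0}\to0$ for every $v\in V_0$.
\item Assumption A2: Let $\lambda\in\C_{\alpha_+}$. If, along a subsequence, $v_N\in V_0^N$ satisfy $v_N\rightharpoonup0$ and $(\lambda-A_0^N)v_N\to0$ in $X_0$, then $v_N\to0$ in $X_0$. The same holds for $(A_0^N)^*$.
\end{itemize}
With $E^N=P^NE$ and $C_0^N=C_0|_{V_0^N}$, the model on $V^N=V_0^N\times U$ is
\begin{equation}\label{eq-model}
A^N=\pmat{A_0^N&P^N\Arc E\\0&\eta I},\quad B^N=\pmat{-E^N\\I},\quad C^N=\pmat{C_0^N&C_0^NE^N}.
\end{equation}
By A1, $P^N\to I$ strongly, so $B^N\to B$ and $(C^N)^*\to C^*$ in norm. We use $A^N$ only through the following three properties.

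\begin{definition}
Let $T$ generate a semigroup on a Hilbert space $H$, and let $H^N\subset H$ be finite-dimensional. Operators $T^N\in\cL(H^N)$ \emph{approximate $T$ regularly} if the following hold for $T,T^N$ and also for their adjoints.
\begin{enumerate}
\item[(G1)] $|\lambda|\|v\|\le M(\|(\lambda-T^N)v\|+\|v\|)$ for $v\in H^N$ and $\lambda\in\C_{\alpha_+}$.
\item[(G2)] For $x\in D(T)$ there are $\hat x_N\in H^N$ with $\hat x_N\to x$ and $T^N\hat x_N\to Tx$.
\item[(G3)] If $\lambda\in\C_{\alpha_+}$ and, along a subsequence, $v_N\in H^N$ satisfy $v_N\rightharpoonup0$ and $(\lambda-T^N)v_N\to0$, then $v_N\to0$.
\end{enumerate}
\end{definition}

Regularity is preserved when a zero block of fixed finite size is adjoined to $T$ and $T^N$. It also passes to $T+F$ and $T^N+F^N$ if $F\in\cL(H)$ has finite rank and $F^N\in\cL(H^N)$ satisfy $\|F^N-P^NF|_{H^N}\|\to0$. Indeed, $P^N\to I$ strongly by (G2), and $F,F^*$ map weakly null sequences to null sequences.

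\begin{lem}\label{lem-regular}
Under S1, S2, A1 and A2, the $A^N$ approximate $A$ regularly.
\end{lem}

\begin{proof}
By the preceding paragraph it suffices to treat $A_0^N$. Property (G3) is A2. For $f=(\lambda-A_0^N)v$ we have $\langle f,v\rangle=\lambda\|v\|^2+\sigma_0(v,v)$. The real part and S2 give
\begin{equation}\label{eq-energy}
c_2\|v\|_{V_0}^2\le\|f\|\|v\|+(\lambda_0+\alpha_+)\|v\|^2,\qquad\lambda\in\C_{\alpha_+}.
\end{equation}
Since $|\lambda|\|v\|^2\le\|f\|\|v\|+c_1\|v\|_{V_0}^2$, (G1) follows. For (G2) take the Ritz projection $\hat x_N=R(\lambda_0,A_0^N)P^N(\lambda_0-A_0)x$. C\'ea's lemma gives $\|x-\hat x_N\|_{V_0}\le M\inf_{w\in V_0^N}\|x-w\|_{V_0}\to0$, and so $A_0^N\hat x_N=\lambda_0\hat x_N-P^N(\lambda_0-A_0)x\to A_0x$. The same arguments apply to the adjoint form.
\end{proof}

\begin{rem}\label{rem-product}
The proof in \cite{PhaPau} concerns the Galerkin operator $A^N$ in \eqref{eq-model}, whereas the algorithm there has a product $\Arc^NE^N$ in the corner block. Our results hold for any corner block $P^N\Arc E+\Delta_N$ such that
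\begin{equation}\label{eq-corner}
|\langle\Delta_Nu,v\rangle|\le\varepsilon_N\|u\|\|v\|_{V_0}\quad(u\in U,\ v\in V_0^N),\qquad\varepsilon_N\to0.
\end{equation}
Indeed, $W_N=R(\lambda_0,A_0^N)\Delta_N$ tends to zero in norm by S2. If $\tilde A^N$ is the modified matrix and $S_N(v,u)=(v+W_Nu,u)$, then $S_N^{-1}\tilde A^NS_N-A^N$ is the map $(v,u)\mapsto((\lambda_0-\eta)W_Nu,0)$. Hence (G1)--(G3) carry over to $\tilde A^N$ and its adjoint. Section~\ref{sec-pde} checks \eqref{eq-corner} for the product in both PDE models.
\end{rem}

\section{Reduced order controllers}\label{sec-main}

\subsection{The controller}
The controller of \cite{PhaPau} is
\begin{equation}\label{eq-controller}
\begin{aligned}
\dot z_1&=G_1z_1+G_2e,\\
\dot z_2&=A_L^rz_2+B_L^r\kappa-L^re,\\
\kappa&=K_1^Nz_1+K_2^rz_2
\end{aligned}
\end{equation}
on $Z=Z_0\times\C^r$. Its matrices are obtained as follows.

\medskip\noindent\textbf{Step C1. The Internal Model.}
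On $Z_0=Y^{n_0}\times Y^{2n_1}\times\dots\times Y^{2n_q}$, the equation $\dot z_1=G_1z_1+G_2e$ consists of $q+1$ chains
\begin{equation}\label{eq-chain}
\dot\zeta_j=\Omega_k\zeta_j+\zeta_{j+1},\qquad 1\le j\le n_k.
\end{equation}
For $k=0$ we take $\zeta_j\in Y$, $\Omega_0=0$ and $\zeta_{n_0+1}=e$. For $k\ge1$ we take $\zeta_j\in Y^2$, $\Omega_k(a,b)=\omega_k(b,-a)$ and $\zeta_{n_k+1}=(e,0)$. Thus $\sigma(G_1)=\{\pm i\omega_k\}_{k=0}^q$, and $(G_1,G_2)$ is controllable.

\medskip\noindent\textbf{Step C2. The Galerkin Approximation.}
Fix $N$ and form \eqref{eq-model}.

\medskip\noindent\textbf{Step C3. Stabilization.}
Choose matrices $R_1,R_2>0$ and bounded Hilbert space operators $Q_0,Q_1,Q_2$ such that $(Q_0,G_1)$ is observable, $(Q_1,A+\alpha_-)$ is detectable and $(A+\alpha_-,Q_2)$ is stabilizable. The weights allowed in \cite{PhaPau} have these properties. Put
\[
A_c=\pmat{G_1&G_2C\\0&A},\qquad B_c=\pmat{0\\B},\qquad C_c=\pmat{Q_0&0\\0&Q_1}.
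\]
Define $A_c^N,B_c^N,C_c^N$ in the same way from $A^N,B^N,C^N$ and $Q_1|_{V^N}$, and let $Q_2^N=P^NQ_2$. Take any solutions $\Sigma_N,\Pi_N\ge0$ of
\begin{align*}
(A^N+\alpha_1)\Sigma_N+\Sigma_N(A^N+\alpha_1)^*-\Sigma_N(C^N)^*R_1^{-1}C^N\Sigma_N&=-Q_2^N(Q_2^N)^*,\\
(A_c^N+\alpha_2)^*\Pi_N+\Pi_N(A_c^N+\alpha_2)-\Pi_NB_c^NR_2^{-1}(B_c^N)^*\Pi_N&=-(C_c^N)^*C_c^N.
\end{align*}
Set $L^N=-\Sigma_N(C^N)^*R_1^{-1}$ and $K^N=[K_1^N,K_2^N]=-R_2^{-1}(B_c^N)^*\Pi_N$.

\medskip\noindent\textbf{Step C4. The Model Reduction.}
Let $(A_L^r,[B_L^r,L^r],K_2^r)$ be the balanced truncation of order $r$ of $(A^N+L^NC^N,[B^N,L^N],K_2^N)$. The two transfer functions are
\begin{align*}
F_{N,r}(\lambda)&=K_2^rR(\lambda,A_L^r)[B_L^r,L^r],\\
F_N(\lambda)&=K_2^NR(\lambda,A^N+L^NC^N)[B^N,L^N].
\end{align*}
The highest available order is the McMillan degree $d_N\le\dim V^N$ of $F_N$.

\medskip
As in \cite{PhaPau}, the order $r$ is chosen after $N$ has been fixed.

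\begin{theorem}\label{thm-main}
Let S1, S2, H1, H2, A1 and A2 hold. There are $N_0\in\N$ and $\delta>0$ such that, for $N\ge N_0$, the Riccati equations have non-negative solutions, $A^N+L^NC^N$ is stable, and the following is true for $0\le\alpha\le\min\{\alpha_1,\alpha_2\}$. If
\begin{equation}\label{eq-criterion}
A_L^r+\alpha\ \text{is stable}\qquad\text{and}\qquad\sup_{\lambda\in\C_\alpha}\|F_{N,r}(\lambda)-F_N(\lambda)\|\le\delta,
\end{equation}
then the controller \eqref{eq-controller} solves the Robust Output Regulation Problem and $A_e+\alpha$ is stable. For each $N\ge N_0$, condition \eqref{eq-criterion} holds for all these $\alpha$ when $r\le d_N$ is sufficiently high.
\end{theorem}

\begin{proof}
\textbf{Step 1. ``Uniform bounds''}

We first show that $(A_c+\alpha_2,B_c)$ is stabilizable. Choose $K$ so that $A_K=A+BK$ makes $A_K+\alpha_2$ stable, and let
\[
\Theta x=\int_0^\infty\mathrm e^{-tG_1}G_2C\mathrm e^{tA_K}x\,dt.
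\]
Then $\Theta$ is bounded and $\Theta A_K=G_1\Theta-G_2C$ on $D(A)$. With $\tilde z=z_1+\Theta x$ and $\nu=\kappa-Kx$, the system $(A_c,B_c)$ becomes
\[
\dot{\tilde z}=G_1\tilde z+\Theta B\nu,\qquad\dot x=A_Kx+B\nu.
\]
If $\phi$ is a left eigenvector of $G_1$ with eigenvalue $\mu$, then $\phi\Theta B=\phi G_2CR(\mu,A_K)B$. This is nonzero, since $\phi G_2\ne0$ and $CR(\mu,A_K)B$ is surjective by H2. So $(G_1,\Theta B)$ is controllable, and pole placement by feedback from $\tilde z$ proves the claim.

The $A_c^N$ approximate $A_c$ regularly, by Lemma~\ref{lem-regular} and the paragraph before it. By the choice of weights, $\cN(\lambda-A_c)\cap\cN(C_c)$ and $\cN(\lambda-A^*)\cap\cN(Q_2^*)$ are trivial for $\lambda\in\C_{\alpha_-}$. Lemma~\ref{lem-riccati} below therefore applies to $(A_c,B_c,C_c,R_2,\alpha_2)$ and to $(A^*,C^*,Q_2^*,R_1,\alpha_1)$. For large $N$ it gives solutions $\Pi_N,\Sigma_N$, and for $\lambda\in\C_{\alpha_-}$ it gives
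\begin{equation}\label{eq-bounds}
\begin{gathered}
\|K^N\|+\|L^N\|\le M,\\
\|R(\lambda,A_c^N+B_c^NK^N)\|+\|R(\lambda,A^N+L^NC^N)\|\le\frac M{1+|\lambda|}.
\end{gathered}
\end{equation}
In particular $A^N+L^NC^N+\alpha_-$ is stable. At $r=d_N$ the truncation is a minimal realization of $F_N$, so \eqref{eq-criterion} holds with error zero. This proves the last assertion.

\medskip
\textbf{Step 2. ``Closed-loop stability''}

Fix $L$ with $A+LC+\alpha_1$ stable. The operator $A_e$ is a finite rank perturbation of $\diag(A+LC,-(1+\alpha_-)I)$, whose resolvent set contains $\C_{\alpha_-}$. By the Fredholm alternative, the spectrum of $A_e$ in $\C_{\alpha_-}$ consists of eigenvalues. By analyticity, $A_e+\alpha$ is stable unless $A_e$ has an eigenvalue in $\C_\alpha$.

Suppose that no $N_0$ and $\delta$ exclude such eigenvalues. Then, along a sequence $N\to\infty$, there are controllers satisfying \eqref{eq-criterion} with errors tending to zero, and eigenvalues $\lambda_N\in\C_\alpha\subset\C_{\alpha_-}$ of $A_e$. Here $\alpha$ and $r$ may depend on $N$. Let $(x_N,z_N,z_{2,N})$ be an eigenvector, and put $\kappa_N=K_1^Nz_N+K_2^rz_{2,N}$ and $y_N=Cx_N$. The eigenvalue equation gives
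\begin{equation}\label{eq-eigen}
x_N=R(\lambda_N,A+LC)(B\kappa_N-Ly_N),\qquad(\lambda_N-G_1)z_N=G_2y_N,
\end{equation}
and $z_{2,N}=R(\lambda_N,A_L^r)(B_L^r\kappa_N-L^ry_N)$. Thus $(z_N,\kappa_N,y_N)$ is nonzero, and we normalize it to a unit vector of the finite-dimensional space $Z_0\times U\times Y$. Inserting $z_{2,N}$ into the definition of $\kappa_N$ yields
\begin{equation}\label{eq-kappa}
\kappa_N=K_1^Nz_N+K_2^NR(\lambda_N,A^N+L^NC^N)(B^N\kappa_N-L^Ny_N)+o(1).
\end{equation}

If $|\lambda_N|\to\infty$ along a subsequence, then $y_N,z_N\to0$ by \eqref{eq-eigen}, and $\kappa_N\to0$ by \eqref{eq-bounds} and \eqref{eq-kappa}. This contradicts the normalization. We may therefore assume that $\lambda_N\to\lambda$ and that $(z_N,\kappa_N,y_N)$ tends to a unit vector $(z,\kappa,y)$. By \eqref{eq-eigen}, $x_N$ tends to some $x\in D(A)$ with $Cx=y$ and $(\lambda-A)x=B\kappa$.

Choose $\hat x_N\in V^N$ for this $x$ by (G2). Then
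\begin{equation}\label{eq-approx}
(\lambda_N-A^N)\hat x_N=B^N\kappa_N+o(1),\qquad C^N\hat x_N=y_N+o(1).
\end{equation}
As the $L^N$ are bounded, it follows that
\[
(\lambda_N-A^N-L^NC^N)\hat x_N=B^N\kappa_N-L^Ny_N+o(1).
\]
By \eqref{eq-bounds}, equation \eqref{eq-kappa} now reduces to $\kappa_N=K^N\xi_N+o(1)$, where $\xi_N=(z_N,\hat x_N)$. Together with \eqref{eq-eigen} and \eqref{eq-approx} this gives
\[
(\lambda_N-A_c^N-B_c^NK^N)\xi_N\to0.
\]
Hence $\xi_N\to0$ by \eqref{eq-bounds}. So $z=0$, $y=Cx=0$ and $\kappa=\lim K^N\xi_N=0$, a contradiction.

\medskip
\textbf{Step 3. ``Regulation and robustness''}

Consider any plant, nominal or perturbed, for which $A_e$ is stable. Let $\cP$ be the class of vector-valued functions $\sum_{\mu\in\sigma(G_1)}\mathrm e^{\mu t}p_\mu(t)$, where $p_{\pm i\omega_k}$ is a polynomial of degree less than $n_k$. Write $\yref$ in this form. Differentiation shows that the finite sum
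\[
x_*(t)=\sum_\mu\mathrm e^{\mu t}\sum_{j\ge0}(-1)^jR(\mu,A_e)^{j+1}B_ep_\mu^{(j)}(t)
\]
solves the closed-loop equation. Both $x_*$ and its error $e_*=C_ex_*-\yref$ lie in $\cP$, and $\|x_*(0)\|$ is bounded by a multiple of $\|\Lambda\|$.

Fix $\mu=\pm i\omega_k$, and let $\zeta_1$ be the first entry of the $k$th chain of $x_*$. Put $\varphi=\zeta_1$ if $k=0$, and $\varphi=[I,\mp iI]\zeta_1$ otherwise. Since $[I,\mp iI]\Omega_k=\mu[I,\mp iI]$, equation \eqref{eq-chain} gives
\[
e_*=\Bigl(\frac d{dt}-\mu\Bigr)^{n_k}\varphi.
\]
As $\varphi\in\cP$, the right-hand side has no term with exponent $\mu$. This holds for each $\mu$, so $e_*=0$. Every solution therefore has the error $e(t)=C_e\mathrm e^{tA_e}(x_e(0)-x_*(0))$, which proves (b) and (c).
\end{proof}

\subsection{Uniform estimates for the Galerkin models}
It remains to prove the estimate used in Step~1. In both lemmas, $T^N$ approximate $T$ regularly and $Q$ is a bounded operator from $H$ to a Hilbert space.

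\begin{lem}\label{lem-hautus}
Let $0\le\alpha\le\alpha_+$, and assume that $\cN(\lambda-T)\cap\cN(Q)=\{0\}$ for $\lambda\in\C_\alpha$. Then, for large $N$,
\[
(1+|\lambda|)\|v\|\le M\bigl(\|(\lambda-T^N)v\|+\|Qv\|\bigr),\qquad v\in H^N,\ \lambda\in\C_\alpha.
\]
\end{lem}

\begin{proof}
By (G1) it suffices to prove this without the factor $1+|\lambda|$. If that fails, then along a subsequence there are unit vectors $v_N\in H^N$ and $\lambda_N\in\C_\alpha$ with $(\lambda_N-T^N)v_N\to0$ and $Qv_N\to0$. The $\lambda_N$ are bounded by (G1), so we may assume that $\lambda_N\to\lambda$ and $v_N\rightharpoonup v$. Then $Qv=0$ and $(\lambda-T^N)v_N\to0$. For $x\in D(T^*)$, property (G2) of the adjoints gives
\[
\langle v,(\lambda-T)^*x\rangle=\lim\langle v_N,(\lambda-T^N)^*\hat x_N\rangle=\lim\langle(\lambda-T^N)v_N,\hat x_N\rangle=0.
\]
Thus $v\in\cN(\lambda-T)\cap\cN(Q)=\{0\}$. Now (G3) contradicts $\|v_N\|=1$.
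\end{proof}

\begin{lem}\label{lem-riccati}
Consider data $(T,B,Q,R,\alpha)$, where $B\in\cL(\C^d,H)$, $R>0$ is a $d\times d$ matrix and $\alpha_-\le\alpha\le\alpha_+$. Assume that $(T+\alpha,B)$ is stabilizable and that $\cN(\lambda-T)\cap\cN(Q)=\{0\}$ for $\lambda\in\C_{\alpha_-}$. Let $B^N\in\cL(\C^d,H^N)$ converge to $B$, and put $Q^N=Q|_{H^N}$. For large $N$, the equation
\[
(T^N+\alpha)^*\Pi+\Pi(T^N+\alpha)-\Pi B^NR^{-1}(B^N)^*\Pi=-(Q^N)^*Q^N
\]
has a solution $\Pi\ge0$. For every such solution, $K^N=-R^{-1}(B^N)^*\Pi$ satisfies
\[
\|K^N\|\le M,\qquad\|(\lambda-T^N-B^NK^N)^{-1}\|\le\frac M{1+|\lambda|}\quad(\lambda\in\C_{\alpha_-}).
\]
\end{lem}

\begin{proof}
Fix $K$ with $T+BK+\alpha$ stable, and apply Lemma~\ref{lem-hautus} to $T+BK$ with $Q=0$. For large $N$, the matrix $S^N=T^N+B^NK|_{H^N}+\alpha$ is then stable, and $\|(i\omega-S^N)^{-1}\|\le M/(1+|\omega|)$ for $\omega\in\R$. By Plancherel's theorem,
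\[
\int_0^\infty\|\mathrm e^{tS^N}v\|^2\,dt\le M\|v\|^2,\qquad v\in H^N.
\]
The finite-dimensional pair $(T^N+\alpha,B^N)$ is stabilizable, so its Riccati equation has a solution $\Pi\ge0$ \cite[Chapter 10]{TSH}. For any such solution, completing the square gives
\begin{multline}\label{eq-square}
2\re\langle(T^N+\alpha)v+B^Nu,\Pi v\rangle+\|Qv\|^2+\|R^{1/2}u\|^2\\
=\|R^{1/2}(u-K^Nv)\|^2
\end{multline}
for $v\in H^N$ and $u\in\C^d$. We use this identity twice.

First take $u=Kv$ and integrate along the trajectory $v(t)=\mathrm e^{tS^N}v_0$. The right-hand side is non-negative, so
\[
\langle\Pi v_0,v_0\rangle\le\int_0^\infty\bigl(\|Qv(t)\|^2+\|R^{1/2}Kv(t)\|^2\bigr)dt\le M\|v_0\|^2.
\]
This bounds $\Pi$ and $K^N$.

Next take $u=K^Nv$, and let $f=(\lambda-T^N-B^NK^N)v$ with $\lambda\in\C_{\alpha_-}$. As $\re\lambda+\alpha\ge0$, identity \eqref{eq-square} gives
\[
\|Qv\|^2+\|R^{1/2}K^Nv\|^2=2\re\langle f-(\lambda+\alpha)v,\Pi v\rangle\le M\|f\|\|v\|.
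\]
Since $(\lambda-T^N)v=f+B^NK^Nv$, Lemma~\ref{lem-hautus} on $\C_{\alpha_-}$ yields
\[
(1+|\lambda|)\|v\|\le M\|f\|+M\|f\|^{1/2}\|v\|^{1/2}.
\]
The last term is at most $\frac12M^2\|f\|+\frac12\|v\|$, and the resolvent bound follows.
\end{proof}

The proof of Theorem~\ref{thm-main} is now complete.

\begin{rem}\label{rem-hyp}
We compare our hypotheses with those of \cite[Theorem 3.1]{PhaPau}. Its Assumptions I1 and I2, which concern the triple $(A_0,E,C_0)$, are not needed.

(i.) H1 is required in Step~3 of \cite[Section 3.1]{PauPha}. For zero or small $\alpha_1,\alpha_2$ it is the stabilizability and detectability assumed in \cite{PhaPau}. For larger values some such condition is unavoidable, because feedback cannot move an uncontrollable or unobservable eigenvalue of $A$.

(ii.) H2 is \cite[Assumption 2.1]{PauPha}, written for both signs of the frequencies so as to cover complex systems. It is necessary for the conclusion. Indeed, if $A_e$ is stable, we can solve $(\mu-A_e)(x,z_1,z_2)=(0,-G_2y,0)$. This gives $(\mu-A)x=B\kappa$ and $(\mu-G_1)z_1=G_2(Cx-y)$. The argument of Step~3, applied to $\mathrm e^{\mu t}z_1$, shows that $Cx=y$.

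(iii.) By H1 there is a finite rank $F$ with $A+F+\alpha_+$ stable. Given the other assumptions, A2 is equivalent to
\[
\limsup_{N\to\infty}\|R(\lambda,A^N+P^NF|_{V^N})\|<\infty\qquad\text{for each }\lambda\in\C_{\alpha_+}.
\]
Lemma~\ref{lem-hautus} gives one implication. Conversely, this bound gives (G3) for these matrices and their adjoints, and removing the finite rank terms gives A2. By the uniform boundedness principle, the bound follows from the resolvent convergence asserted in \cite[Lemma 2.2(a)]{PauPha}. Thus A2 holds whenever that lemma of the earlier proof is valid.
\end{rem}

\subsection{The order of the model reduction}
The following supplement is not needed for Theorem~\ref{thm-main}. It shows that \eqref{eq-bounds} also gives a threshold for $r$ that does not grow with $N$. For a single analytic system, decay of the Hankel singular values was proved by Opmeer \cite{Opm}.

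Let $h_1\ge h_2\ge\cdots$ be the Hankel singular values of a stable finite-dimensional system, continued by zeros. Call $r$ \emph{admissible} if $h_r>h_{r+1}$. For such $r$ the balanced truncation is stable, and its transfer function error on $\C_0$ is at most $2\sum_{j>r}h_j$ \cite[Chapter 7]{ZDG}.

\begin{prop}\label{prop-order}
Under the hypotheses of Theorem~\ref{thm-main} there is $r_0$ such that the controller solves the Robust Output Regulation Problem for all $N\ge N_0$ and all admissible $r\ge\min\{r_0,d_N\}$. If $0<\alpha\le\alpha_-$, the same holds with $A_e+\alpha$ stable, provided that Step~C4 is applied to $A^N+L^NC^N+\alpha$ and $\alpha$ is then subtracted from the reduced state matrix.
\end{prop}

\begin{proof}
Let $F(s)=F_N(s-\alpha)$ with $0\le\alpha\le\alpha_-$. By \eqref{eq-bounds} and the Neumann series, there is $\varepsilon>0$, independent of $N$ and $\alpha$, such that $F$ is analytic with $\|F(s)\|\le M/(1+|s|)$ on and to the right of the curve $\Gamma=\{i\omega-\varepsilon(1+|\omega|)\mid\omega\in\R\}$. Laplace inversion along $\Gamma$ represents the Hankel operator of $F$ as
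\[
\cH=\frac1{2\pi i}\int_\Gamma H_s\otimes F(s)\,ds,
\]
where $H_s$ is the rank one operator on $L^2(0,\infty)$ with kernel $\mathrm e^{s(t+\tau)}$. The map $s\mapsto H_s$ is continuous in the trace norm, and $\|H_s\|_1=1/(2|\re s|)$ is integrable against $|ds|/(1+|s|)$ on $\Gamma$.

We can therefore approximate $H_s$, in this weighted $L^1$ norm, by a step function that equals $H_{s_j}$ on each of $n$ bounded arcs and vanishes elsewhere. This choice does not involve $N$ or $\alpha$. For a fine enough approximation, substitution in the integral gives an operator of rank at most $r_0=nm$ within $\delta/2$ of $\cH$ in the trace norm. Hence $2\sum_{j>r_0}h_j\le\delta$, and \eqref{eq-criterion} follows.
\end{proof}

\section{Spectral pollution in particular models}\label{sec-pde}

\subsection{Parabolic equations}
If $V_0$ is compactly embedded in $X_0$, then A2 holds for every Galerkin scheme. Indeed, the sequences in A2 are bounded in $V_0$ by \eqref{eq-energy}, so their weak convergence in $X_0$ is strong. This covers the parabolic equations on bounded domains in \cite[Section 4]{PhaPau}.

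For the Dirichlet problems there, $V_0=H_0^1(\Omega)$ and $\Arc w=-aw-\nabla\cdot(bw)$ with bounded $a,b$. The form $\sigma_{\mathrm{rc}}(w,v)=\langle aw,v\rangle-\langle bw,\nabla v\rangle$, which defines $\Arc^N$, is bounded on $X_0\times V_0$. For the corner block $\Arc^NE^N$ we have $\langle\Delta_Nu,v\rangle=\sigma_{\mathrm{rc}}((E-E^N)u,v)$, so \eqref{eq-corner} holds.

\subsection{A beam with Kelvin--Voigt damping}
For the beam in \cite[Section 5]{PhaPau} the embedding is not compact. Let $a,b>0$ and $c\ge0$, and equip $W=\{w\in H^2(0,l)\mid w(0)=w'(0)=0\}$ with the energy inner product $a\langle w'',\phi''\rangle_{L^2}$. Take $X_0=W\times L^2(0,l)$, $V_0=W\times W$, product spaces $V_0^N=W^N\times W^N$, and
\[
\sigma_0((w,v),(\phi,\psi))=-a\langle v'',\phi''\rangle_{L^2}+\langle aw''+bv'',\psi''\rangle_{L^2}+c\langle v,\psi\rangle_{L^2}.
\]
Here $\Arc$ is bounded, so \eqref{eq-corner} holds for $\Arc^NE^N$. We show that H1 implies A2.

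Let $\mu=-a/b$, and let $(w_n)$ be orthonormal in $W$. The vectors $(w_n,\mu w_n)\in D(A_0)$ are weakly null with norm at least one, and $\mu-A_0$ maps them to $(0,(\mu+c)\mu w_n)\to0$. Thus $\mu\in\sigma(A+F)$ for every finite rank $F$, and H1 forces $\alpha_+<a/b$.

Now let $\lambda\in\C_{\alpha_+}$, $(w_N,v_N)\rightharpoonup0$ and $(\lambda-A_0^N)(w_N,v_N)=(f_N,g_N)\to0$. Then $v_N=\lambda w_N-f_N$, and testing with $(0,w_N)$ gives
\[
(a+b\lambda)\|w_N''\|_{L^2}^2=\langle g_N-(\lambda+c)v_N,w_N\rangle_{L^2}+b\langle f_N'',w_N''\rangle_{L^2}.
\]
The right-hand side tends to zero, since $w_N\to0$ in $L^2$ by Rellich's theorem. As $a+b\lambda\ne0$, both $w_N$ and $v_N$ tend to zero in $W$. The adjoint condition follows from $(A_0^N)^*=JA_0^NJ$, where $J(w,v)=(w,-v)$.

\subsection{A counterexample without Assumption A2}\label{sec-counter}
The next example combines a block construction of the kind used in \cite{BBL} with a sign obstruction familiar from integral control \cite{Mori}.

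\begin{prop}
There are a boundary control system and a Galerkin scheme satisfying H1, H2 and all hypotheses of \cite[Theorem 3.1]{PhaPau} such that, for every $N$, both Riccati equations have stabilizing solutions, but $A_e$ has a positive eigenvalue at the highest order $r=d_N$.
\end{prop}

\begin{proof}
On $X_0=\ell^2(\N;\C^2)$ let
\[
A_0=\bigoplus_{j\ge1}J_j,\qquad J_j=\pmat{1&2j\\-2j&-2j^2},
\]
and let $V_0$ have the norm $\|(a_j,b_j)_j\|_{V_0}^2=\sum_j(|a_j|^2+j^2|b_j|^2)$. Then S1 and S2 hold, with $\lambda_0=2$. The polynomial $\det(\lambda-J_j)=\lambda^2+(2j^2-1)\lambda+2j^2$ has no roots in $\C_0$. For $\lambda\in\C_0$ we also have $R(\lambda,J_j)\to\diag((\lambda+1)^{-1},0)$ as $j\to\infty$. So $A_0$ is stable.

Let $m=p=1$, $E=((1/j,0))_j\in X_0\setminus D(A_0)$ and $C_0=\langle\cdot,E\rangle$. On $D(A_0)\oplus\C E$ define $\cA(v+Eu)=A_0v$ and $\cB(v+Eu)=u$. This is a boundary control system with $\Arc=0$ and $\eta=0$. Take $q=0$, $n_0=1$, $\alpha_1=\alpha_2=0$ and identity weights. The gains $K=[0,-1]$ and $L=K^*$ make $A+BK$ and $A+LC$ triangular and stable, so H1 holds. H2 holds because $A(0,1)=0$ and $C(0,1)=\|E\|^2$. For $q=0$, Assumptions I1 and I2 of \cite{PhaPau} only ask that $(A_0,E,C_0)$ be stabilizable and detectable, which is clear.

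Let $V_0^N$ consist of the first $N-1$ blocks and the first coordinate of block $N$. Then A1 holds and $A_0^N=\diag(J_1,\dots,J_{N-1},1)$. The eigenvalues of $A^N$ in $\C_0$ are $0$ and $1$, and both are simple, controllable and observable. The Galerkin model also satisfies H2, so $(A_c^N,B_c^N)$ is stabilizable as in Step~1. With identity weights, the non-negative Riccati solutions are therefore unique, real and stabilizing. Adding $E^N$ times the last row to the $V_0^N$ rows, we find
\[
0<\det(-A_c^N-B_c^NK^N)=-K_1^N\|E^N\|^2\det(-A_0^N).
\]
Since $\det(-A_0^N)<0$, it follows that $K_1^N>0$.

Let $r=d_N$, and put $P(s)=CR(s,A)B=\|E\|^2/s-C_0R(s,A_0)E$. The function
\[
g(s)=K_1^N\frac{P(s)}s+F_N(s)\pmat{1\\-P(s)}
\]
is real and continuous for $s>0$. It tends to $+\infty$ as $s\to0$ and to $0$ as $s\to\infty$. Hence $g(s)=1$ for some $s>0$, and
\[
\bigl(R(s,A)B,\ P(s)/s,\ R(s,A_L^r)(B_L^r-L^rP(s))\bigr)
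\]
is an eigenvector of $A_e$ with eigenvalue $s$.
\end{proof}

\section{Final remarks}
The Riccati equations enter the stability proof only through \eqref{eq-bounds}, and balanced truncation only through \eqref{eq-criterion}. Under the hypotheses of Theorem~\ref{thm-main}, any other gains and reduced models with these two properties can be used.

Like the earlier proof, ours gives no explicit value of $N_0$, and it gives none for $\delta$ or $r_0$. For a margin $\alpha>0$ and the unshifted truncation of Step~C4, the threshold for $r$ may depend on $N$, as in \cite{PhaPau}. Proposition~\ref{prop-order} removes this dependence for $\alpha=0$ and for the shifted truncation only.

\end{document}
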